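\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{A Pointwise Moment Proof of the Central Limit Theorem for Integral
Curves on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

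\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of Chang, Hu
and Mostajeran for the kernel estimate of an integral curve on a compact
Riemannian manifold. Existing proofs of such theorems begin with uniform
convergence of the fitted field and its derivative. Here that step is
replaced by one Taylor expansion about the true curve, whose terms are
bounded by means and variances. The same envelope gives tightness directly
from Kolmogorov's criterion. No concentration inequality, covering argument
or preliminary consistency result is used. The full theorem, including its
bias term, follows under weaker assumptions: four moments replace
sub-Gaussian tails, two derivatives of the field and density replace five,
and the bandwidth condition loses its logarithmic factor.
\end{abstract}

\noindent\textbf{Keywords:} Functional central limit theorem; Integral curve;
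Kernel regression; Moment bound; Riemannian manifold.

\section{Introduction}\label{sec:intro}

Velocities are often measured on a curved space, as with currents on the
globe or flow over a wing, in order to learn the route that they trace out.
Fiber tracking in diffusion imaging poses the same problem in flat space
\citep{ksc2007}. A natural estimate of the route smooths the measurements and
solves the resulting differential equation. Confidence statements about this
estimate rest on a functional central limit theorem for its error.

\citet[Theorem~3.2]{chm2026} obtain such a theorem for observations
\begin{equation}\label{eq:model}
 Y_i=V(X_i)+\eps_i\in T_{X_i}\M,\qquad i=1,\ldots,n,
\end{equation}
of a vector field $V$ on a compact manifold $\M$ of dimension $d$. It is the
principal limit theorem of their paper and the basis of their confidence
tubes under passive sampling. Its difficulty is that the fitted field is
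evaluated along a curve computed from the same data. The usual remedy is to
control the fitted field and its derivative at all points at once. We ask
whether this is needed.
\begin{itemize}
 \item Q1: Can the limit theorem be derived from moment bounds at fixed
 points of the true curve, without uniform convergence of the fitted field?
 \item Q2: Does such a derivation also give the convergence rate and the
 finite-bandwidth Gaussian approximation from which the tubes are built?
\end{itemize}

The standard proof is due to \citet{ksc2007}, who treat a known uniform
design and bounded errors in Euclidean space. They start from uniform
consistency of the fitted field and its derivative (their Lemma~1, stated
without proof), deduce consistency of the curve, and then compare its error
with the solution of a linear equation. Recent work keeps this starting
point. For gradient lines of a density, \citet{aq2026} take the uniform
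bounds from empirical process theory. They use these bounds again for
tightness: their fourth-moment estimate meets Kolmogorov's criterion only for
increments that are not too short, so the process is chained on a grid and
controlled separately between grid points. For several curves jointly,
\citet{os2026} obtain uniform bounds by truncation and a spatial net, with
more than four moments and a further restriction on the bandwidth. A general
framework for estimated evolution equations is given by \citet{wp2018}.

On manifolds, volume-corrected kernels go back to
\citet{pelletier2005,pelletier2006}. The estimator of \citet{chm2026}
combines them with parallel transport and a stabilized random denominator.
Their proofs are in a supplement that we have not consulted. According to
their Section~3.1, the argument relies on uniform convergence of the density
estimate, the fitted field and its derivative, and on interpolation within
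charts. They assume sub-Gaussian errors and a bandwidth $h$ with
$(\log n)^5/(nh^{d+2})\to0$.

Our answer to Q1 comes from comparing two lengths. The curve error has order
$a_n^{-1}=(nh^{d-1})^{-1/2}$, which is much smaller than the length $h$ over
which a kernel average varies. We therefore stop the fitted curve at distance
$\lambda/a_n$ from the true one and expand the noise about the true position.
Its first two derivatives there are centered averages at a deterministic
point, so their variances suffice. Its third derivative is bounded by taking
absolute values term by term. Relative to $a_n^{-1}$, even this crude bound
contributes only $O(a_n^{-2}h^{-3})=O(1/(nh^{d+2}))$. The envelope used in
these bounds also gives a fourth-moment estimate for increments of every
length, so tightness needs no grid. The answer to Q2 is then affirmative,
because the linear process that appears in the proof is already the
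finite-bandwidth one.

Several ingredients are borrowed. The comparison with a linear equation, the
rescaling of time in the covariance, and the use of Lyapunov's theorem follow
\citet{ksc2007}. The bound on the time that the curve spends in a kernel
neighborhood is noted by \citet{chm2026} and applied to covariances by
\citet[Corollary~2.1]{os2026}. Expanding at the truth with an envelope for
the third derivative is the device of \citet{cramer1946} for likelihood
equations. Applying Gronwall's inequality up to an exit time is standard for
fluid limits \citep{dn2008}. Our contribution is to show that, at the scale
$a_n^{-1}$, these elementary devices prove the whole theorem.

Section~\ref{sec:geometry} sets out the model. Sections~\ref{sec:q1}
and~\ref{sec:q2} state the results for Q1 and Q2, and
Section~\ref{sec:discussion} comments on their scope.
Appendix~\ref{app:main} contains the complete proof of the limit theorem, and
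Appendix~\ref{app:cor} derives its consequences.

\section{Model and geometry}\label{sec:geometry}

We keep the setting and most of the notation of \citet{chm2026}. The
Riemannian manifold $\M$ is smooth, compact, connected and without boundary,
and $d\ge2$. Write $\rho$ for its distance, $\nabla$ for its Levi-Civita
connection, and $\cP_{y'\to y}$ for parallel transport along the minimizing
geodesic between nearby points.

The pairs in \eqref{eq:model} are independent. Each $X_i$ has density $p$
with respect to Riemannian volume, $\E(\eps_i\mid X_i)=0$, and
$\E(\eps_i\otimes\eps_i\mid X_i)=\Sigma(X_i)$. The curve to be estimated
solves $\dot x_t=V(x_t)$ on a fixed interval $[0,T]$ from a given point
$x_0$. Parallel transport along this curve from $x_t$ back to $x_0$ is
denoted by $R_t$.

\begin{assumption}\label{ass:model}
The density $p$ is positive, $p$ and $V$ are $C^2$, and $\Sigma$ is
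continuous. The conditional moments $\E(|\eps_i|^4\mid X_i)$ are bounded by a
common constant.
\end{assumption}

\begin{assumption}\label{ass:kernel}
The kernel $K$ is a radial $C^3$ probability density on $\R^d$ with support
in the open unit ball. Its covariance matrix is written $\mu_2(K)I_d$.
\end{assumption}

\begin{assumption}\label{ass:curve}
For some $c_{\rm nr}>0$ and all $s,t\in[0,T]$, we have
$\rho(x_s,x_t)\ge c_{\rm nr}|s-t|$.
\end{assumption}

All three conditions hold in the model of \citet{chm2026}, where $p$ and $V$
are $C^5$, $\Sigma$ is $C^3$ and positive definite, $K$ is $C^4$, and the
errors are conditionally sub-Gaussian. Assumption~\ref{ass:curve} is
unchanged. It gives $|V(x_t)|\ge c_{\rm nr}$, and it shows that the curve
spends time at most $2r/c_{\rm nr}$ in any ball of radius $r$.

\textit{Notation.} We identify $T_{x_0}\M$ with $\R^d$ by an orthonormal
basis and fix $r_0>0$ below the injectivity radius. Write $\|\cdot\|_\infty$
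for the supremum norm on $[0,T]$, $\|\cdot\|_2$ for the norm of $L^2(\PP)$,
and $d_\infty(y,x)=\sup_t\rho(y_t,x_t)$. Constants $C$ depend only on the
model, the kernel and the stabilizer defined below.

\section{Pointwise moments for Q1}\label{sec:q1}

This section recalls the estimator, states the limit theorem, and reduces it
to two lemmas.

\subsection{Curve estimation}

Let $\theta_y$ be the volume density in normal coordinates at $y$. For small
$h$, set
\[
 W_h(y,y')=\frac{K(h^{-1}\Log_y y')}{h^d\,\theta_y(\Log_y y')}
 \quad\text{if }\rho(y,y')<h,
\]
and $W_h(y,y')=0$ otherwise. Fix $0<\varpi<\inf p$ and a smooth stabilizer
$s_\varpi:[0,\infty)\to[\varpi/2,\infty)$ that is the identity on
$[\varpi,\infty)$. The fitted field is $\wh V_h=\wh N_h/s_\varpi(\wh p_h)$,
where
\[
 \wh p_h(y)=\frac1n\sum_{i=1}^nW_h(y,X_i),\qquad
 \wh N_h(y)=\frac1n\sum_{i=1}^nW_h(y,X_i)\cP_{X_i\to y}Y_i .
\]
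It is a $C^3$ field on a compact manifold, so it has a unique integral curve
$\wh x$ on $[0,T]$ with $\wh x_0=x_0$.

\begin{assumption}\label{ass:bandwidth}
The bandwidth satisfies $h\to0$, $nh^{d+2}\to\infty$ and
$nh^{d+3}\to\beta\in[0,\infty)$.
\end{assumption}

This is the bandwidth condition of \citet[Theorem~1]{ksc2007}. It is implied
by the logarithmic version in \citet[Assumption~3.1]{chm2026}.

\subsection{Curve error}

Let $a_n=(nh^{d-1})^{1/2}$. The scaled error is
$Z_n(t)=a_nR_t\Log_{x_t}\wh x_t$ when $d_\infty(\wh x,x)<r_0$, and $Z_n=0$
otherwise. With $\Delta^\nabla=\operatorname{tr}\nabla^2$, put
\[
 B=\mu_2(K)\Bigl(\frac12\Delta^\nabla V
      +\frac1p\nabla_{\operatorname{grad}p}V\Bigr),\qquad
 \psi_K(a)=\int_\R\int_{\R^d}K(w)K(w-\tau a)\dd w\dd\tau\quad(a\ne0).
\]
Since $\psi_K(a)$ is a constant multiple of $1/|a|$, it makes sense for
tangent vectors. The coefficients of the limit are
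\[
 A_t=R_t(\nabla V)_{x_t}R_t^{-1},\qquad
 b_t=\sqrt\beta\,R_tB(x_t),\qquad
 \Gamma_t=\frac{\psi_K(V(x_t))}{p(x_t)}R_t\Sigma(x_t)R_t^{-1}.
\]
Define $\Phi$ by $\partial_t\Phi(t,s)=A_t\Phi(t,s)$ and $\Phi(s,s)=I$, and
let $W$ be a standard Brownian motion in $\R^d$.

\begin{theorem}[Functional central limit theorem]\label{thm:curve}
Suppose that Assumptions~\ref{ass:model}--\ref{ass:curve}
and~\ref{ass:bandwidth} hold. Then $\PP\{d_\infty(\wh x,x)<r_0\}\to1$ and
$Z_n\Rightarrow Z$ in $C([0,T],\R^d)$, where
\begin{equation}\label{eq:sde}
 \dd Z_t=(A_tZ_t+b_t)\dd t+\Gamma_t^{1/2}\dd W_t,\qquad Z_0=0.
\end{equation}
The limit has the representation
\begin{equation}\label{eq:variation}
 Z_t=\int_0^t\Phi(t,s)b_s\dd s+\int_0^t\Phi(t,s)\Gamma_s^{1/2}\dd W_s .
\end{equation}
The equations
\begin{equation}\label{eq:moments}
 \dot m_t=A_tm_t+b_t,\qquad \dot C_t=A_tC_t+C_tA_t^*+\Gamma_t,\qquad
 m_0=0,\quad C_0=0,
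\end{equation}
determine its mean and covariance, and $\Cov(Z_s,Z_t)=C_s\Phi(t,s)^*$
whenever $s\le t$.
\end{theorem}

Theorem~\ref{thm:curve} has the same estimator and conclusions as
\citet[Theorem~3.2]{chm2026}, under weaker hypotheses.

\subsection{Linearization and accumulated noise}

Put $p_h=\E\wh p_h$ and $V_h=\E\wh N_h/p_h$. The leading noise in $\wh V_h$
is an average of independent centered fields,
\begin{equation}\label{eq:xi}
 \xi=\frac1n\sum_{i=1}^nf_i,\qquad
 f_i(y)=\frac{W_h(y,X_i)}{p_h(y)}\bigl(\cP_{X_i\to y}Y_i-V_h(y)\bigr).
\end{equation}
We work in normal coordinates that travel with the true curve. For
$|u|\le r_0$, let
\[
 \phi_t(u)=\Exp_{x_t}(R_t^{-1}u),\qquad L_t(u)=(d\phi_t)_u^{-1},
\]
so that $L_t(0)=R_t$. While $\rho(\wh x_t,x_t)<r_0$, write
$\wh x_t=\phi_t(z_t/a_n)$. Then $|z_t|=a_n\rho(\wh x_t,x_t)$, and the chain
rule gives the exact equation
\begin{equation}\label{eq:exact}
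 \dot z_t=Q_n(t,z_t),\qquad
 Q_n(t,z)=a_nL_t(u)\bigl(\wh V_h(\phi_t(u))-\partial_t\phi_t(u)\bigr),
 \quad u=z/a_n .
\end{equation}
Both lemmas below are stated under the assumptions of
Theorem~\ref{thm:curve}.

\begin{lemma}[Linearization]\label{lem:linear}
Fix $\lambda>0$ and put
\[
 e_n(t)=\sup_{|z|\le\lambda}
 \bigl|Q_n(t,z)-A_tz-b_t-a_nR_t\xi(x_t)\bigr|.
\]
Then $\sup_{t\le T}\E e_n(t)\to0$.
\end{lemma}

\begin{lemma}[Accumulated noise]\label{lem:noise}
The process $M_n(t)=a_n\int_0^tR_r\xi(x_r)\dd r$ converges weakly in
$C([0,T],\R^d)$ to $M(t)=\int_0^t\Gamma_r^{1/2}\dd W_r$.
\end{lemma}

In Lemma~\ref{lem:linear} the supremum over time stands outside the
expectation, so each $t$ can be treated separately. This is enough because
the remainder affects the solution of \eqref{eq:exact} only through
$\int_0^Te_n(t)\dd t$.

\section{Rate and Gaussian approximation for Q2}\label{sec:q2}

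The next two results recover Corollary~3.3 and Theorem~3.4 of
\citet{chm2026} under the present assumptions. The first concerns the
bandwidth that balances bias and noise.

\begin{corollary}\label{cor:rate}
If Assumptions~\ref{ass:model}--\ref{ass:curve} hold and
$h\asymp n^{-1/(d+3)}$, then $d_\infty(\wh x,x)=O_\PP(n^{-2/(d+3)})$.
\end{corollary}

The second concerns undersmoothing. Let
$J_i(t)=\int_0^t\Phi(t,s)R_sf_i(x_s)\dd s$, and write $\mathbb G_h$ for a
continuous centered Gaussian process whose covariance is
$h^{d-1}\E(J_1(s)\otimes J_1(t))$.

\begin{corollary}\label{cor:finite}
If the assumptions of Theorem~\ref{thm:curve} hold with $\beta=0$, then
\[
 \Bigl\|Z_n-\frac{a_n}n\sum_{i=1}^nJ_i\Bigr\|_\infty\to_\PP0,
\]
and the bounded-Lipschitz distance between the laws of $Z_n$ and
$\mathbb G_h$ tends to zero. If $\Sigma$ is also positive definite, then
$\sup_r|\PP(\|Z_n\|_\infty\le r)-\PP(\|\mathbb G_h\|_\infty\le r)|\to0$.
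\end{corollary}

\section{Discussion}\label{sec:discussion}

An integral curve responds to the fitted field only near the true route, and
only through a time integral. Uniform convergence controls much more than
this. Working at the scale of the curve error removes the uniform bounds, the
separate consistency proof, and the need to show that the stabilizer is
inactive. The geometry enters the error equation through a single first
derivative, so no curvature term has to be computed.

The argument uses three derivatives of the kernel. This is one fewer than in
\citet{chm2026} but one more than in the Euclidean theorem of
\citet{ksc2007}. We have not treated the multiplier calibration in
Theorem~3.5 of \citet{chm2026}, which involves further estimated quantities,
or their results on active sampling, which concern a different estimator.

\appendix

\section{Proof of the functional central limit theorem}\label{app:main}

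Throughout, $n$ is sufficiently large. We use two textbook criteria. By
Kolmogorov's criterion, continuous processes with $M_n(0)=0$ and
$\E|M_n(t)-M_n(s)|^4\le C(t-s)^2$ are tight in $C([0,T],\R^d)$
\citep[Theorem~12.3]{billingsley1968}. By Lyapunov's theorem, sums of
independent centered real variables converge in law to $N(0,\sigma^2)$ if the
sum of their variances tends to $\sigma^2\ge0$ and the sum of their fourth
moments tends to zero.

Every stochastic bound comes from the envelope
\begin{equation}\label{eq:envelope}
 G_i(t)=h^{-d}(1+|Y_i|)\mathbf 1\{\rho(X_i,x_t)\le2h\},\qquad
 \E G_i(t)^q\le Ch^{-d(q-1)}\quad(1\le q\le4).
\end{equation}
The inequality follows by conditioning on $X_i$, since a ball of radius $2h$
has probability $O(h^d)$.

\subsection{Three deterministic expansions}

\paragraph{Bias.}
The substitution $y'=\Exp_y(hw)$ turns $W_h(y,y')\,\mathrm{vol}(\mathrm dy')$
into $K(w)\dd w$. For a $C^2$ function or vector field $H$, Taylor's formula
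along geodesics from $y$ therefore gives
\begin{align*}
 \int W_h(y,y')\cP_{y'\to y}H(y')\,\mathrm{vol}(\mathrm dy')
 &=\int K(w)\Bigl(H(y)+h\nabla_wH+\frac{h^2}2\nabla^2_{w,w}H\Bigr)\dd w
   +o(h^2)\\
 &=H(y)+\frac{h^2}2\mu_2(K)\Delta^\nabla H(y)+o(h^2).
\end{align*}
The error is uniform in $y$ because $\nabla^2H$ is uniformly continuous. Take
$H=p$ and $H=pV$, and use
$\Delta^\nabla(pV)-(\Delta^\nabla p)V
=p\Delta^\nabla V+2\nabla_{\operatorname{grad}p}V$. Uniformly on $\M$,
\begin{equation}\label{eq:bias}
 p_h=p+O(h^2),\qquad V_h=V+h^2B+o(h^2).
\end{equation}
In particular, $p_h>\varpi$ and $|V_h|\le C$.

\paragraph{Ratio.}
Put $\zeta=\wh p_h-p_h$ and $\wh s=s_\varpi(\wh p_h)\ge\varpi/2$. The first
two derivatives of $s_\varpi$ are bounded, $s_\varpi(p_h)=p_h$, and
$s_\varpi'(p_h)=1$. Hence $|\wh s-p_h|\le C|\zeta|$ and
$|\wh s-\wh p_h|\le C\zeta^2$. Since $\wh N_h=p_h\xi+\wh p_hV_h$, for every
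sample and at every point,
\begin{equation}\label{eq:ratio}
 |\wh V_h-V_h-\xi|
 =\frac{|(p_h-\wh s)\xi+(\wh p_h-\wh s)V_h|}{\wh s}
 \le C(|\xi|^2+\zeta^2).
\end{equation}

\paragraph{Moving coordinates.}
The function $F_t(u)=L_t(u)\bigl(V(\phi_t(u))-\partial_t\phi_t(u)\bigr)$ is
$C^2$ in $(t,u)$, because $x_t$ and $R_t$ are $C^3$ in $t$. Fix $w\in\R^d$.
The connection is torsion free and $R_t^{-1}w$ is parallel, so
\[
 \frac{D}{\mathrm dr}\,\partial_t\phi_t(rw)\Big|_{r=0}
 =\frac{D}{\mathrm dt}\,\partial_r\phi_t(rw)\Big|_{r=0}
 =\frac{D}{\mathrm dt}R_t^{-1}w=0.
\]
Thus $V(\phi_t(rw))-\partial_t\phi_t(rw)$ vanishes at $r=0$ and has covariant
derivative $\nabla_{R_t^{-1}w}V$ there. It follows that $F_t(0)=0$ and that
the derivative of $F_t$ at zero is $A_t$. Uniformly in $t$,
\begin{equation}\label{eq:drift}
 |F_t(u)-A_tu|\le C|u|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:linear}}

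Fix $t$; all bounds below are uniform in $t$. For $|u|\le h$ and
$y=\phi_t(u)$, collect the two noise terms in
\[
 S(u)=\bigl(L_t(u)\xi(y),\ \zeta(y)\bigr)
     =\frac1n\sum_{i=1}^n\bigl(g_i(u)-\E g_i(u)\bigr),\qquad
 g_i(u)=\bigl(L_t(u)f_i(y),\ W_h(y,X_i)\bigr).
\]
Each derivative in $u$ costs at most a factor $h^{-1}$:
\begin{equation}\label{eq:derivatives}
 |\partial_u^kg_i(u)|\le Ch^{-k}G_i(t),\qquad |u|\le h,\quad 0\le k\le3.
\end{equation}
Indeed, $g_i\equiv0$ if $\rho(X_i,x_t)>2h$. Otherwise, as $K$ is radial, the
kernel factor is $K(\ell(u)/h)$ with $\ell(u)=R_t\cP_{y\to x_t}\Log_yX_i$.
The functions $\ell(u)$, $1/\theta_y(\Log_yX_i)$ and
$L_t(u)\cP_{X_i\to y}$ do not involve $h$, and their derivatives are
uniformly bounded by compactness of $\M$. So the bound in
\eqref{eq:derivatives} holds for $W_h(y,X_i)$ and for
$W_h(y,X_i)L_t(u)\cP_{X_i\to y}Y_i$. Taking expectations and using
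$p_h>\varpi$ shows that $1/p_h(y)$ and $L_t(u)V_h(y)$ have $k$th derivatives
of order $h^{-k}$. The product rule now gives \eqref{eq:derivatives}.

At $u=0$, each derivative of $S$ is an average of independent centered terms.
By \eqref{eq:envelope} and \eqref{eq:derivatives},
\begin{equation}\label{eq:variance}
 \|\partial_u^kS(0)\|_2\le Ch^{-k}(nh^d)^{-1/2},\qquad k=0,1,2.
\end{equation}
For the third derivative, the triangle inequality gives
\[
 \sup_{|u|\le h}|\partial_u^3S(u)|\le Ch^{-3}(\bar G+\E\bar G),\qquad
 \bar G=\frac1n\sum_{i=1}^nG_i(t).
\]
Here $\|\bar G\|_2\le C$, since $\bar G$ has bounded mean and variance
$O(1/(nh^d))$.

Put $r=\lambda/a_n$ and $\omega=\sup_{|u|\le r}|S(u)-S(0)|$. We have $r\le h$
because $a_n^2h^2=nh^{d+1}\to\infty$. Taylor's formula at zero yields
\begin{equation}\label{eq:key}
 a_n\|\omega\|_2
 \le Ca_n\left(\frac{r/h+r^2/h^2}{\sqrt{nh^d}}+\frac{r^3}{h^3}\right)
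 \le C\left(\frac{\lambda}{\sqrt{nh^{d+2}}}
           +\frac{\lambda^3}{nh^{d+2}}\right)\longrightarrow0.
\end{equation}

Now let $|z|\le\lambda$ and $u=z/a_n$, and split \eqref{eq:exact} as
\[
 Q_n(t,z)=a_nF_t(u)+a_nL_t(u)(V_h-V)(y)+a_nL_t(u)\xi(y)
          +a_nL_t(u)(\wh V_h-V_h-\xi)(y).
\]
The first term is $A_tz+O(\lambda^2/a_n)$ by \eqref{eq:drift}. The second
tends to $b_t$ uniformly, by \eqref{eq:bias}, continuity of $B$, and
$a_nh^2\to\sqrt\beta$. The third is within $a_n\omega$ of $a_nR_t\xi(x_t)$.
The fourth has norm at most $Ca_n|S(u)|^2$, by \eqref{eq:ratio} and
boundedness of $L_t(u)$ and its inverse. Therefore
\[
 \E e_n(t)\le o(1)+a_n\|\omega\|_2
       +Ca_n\bigl(\|\omega\|_2^2+\|S(0)\|_2^2\bigr).
\]
By \eqref{eq:variance}, $a_n\|S(0)\|_2^2\le C(nh^{d+1})^{-1/2}\to0$. The
remaining terms tend to zero by \eqref{eq:key}. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

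\paragraph{Moments.}
For $s<t$, write $M_n(t)-M_n(s)=\sum_i\eta_i$, where the vectors
$\eta_i=(a_n/n)\int_s^tR_rf_i(x_r)\dd r$ are independent and centered. We
have $|f_i(x_r)|\le CG_i(r)$. By Assumption~\ref{ass:curve}, the times
$r\in[s,t]$ with $G_i(r)\ne0$ have measure at most
$\min(t-s,4h/c_{\rm nr})$. H\"older's inequality on this set and
\eqref{eq:envelope} give, for $q=2,4$,
\[
 \E|\eta_i|^q\le C(a_n/n)^q\min(t-s,h)^{q-1}\,(t-s)\,h^{-d(q-1)}.
\]
Bound the power of the minimum by $h$ when $q=2$, and by $(t-s)h^2$ when
$q=4$. Then
\begin{equation}\label{eq:increments}
 \sum_i\E|\eta_i|^2\le C(t-s),\qquad
 \sum_i\E|\eta_i|^4\le\frac{C(t-s)^2}{nh^d}.
\end{equation}
Expanding the fourth power, we obtain
\[
 \E|M_n(t)-M_n(s)|^4
 \le3\Bigl(\sum_i\E|\eta_i|^2\Bigr)^2+\sum_i\E|\eta_i|^4\le C(t-s)^2,
\]
so $M_n$ is tight. With $s=0$, the second bound in \eqref{eq:increments} also
gives Lyapunov's condition for every linear combination
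$\sum_j\langle w_j,M_n(t_j)\rangle$. Only the limiting covariance remains to
be found.

\paragraph{Covariance.}
The matrix $k_h(r,r')=h^d\,\E\bigl(R_rf_i(x_r)\otimes R_{r'}f_i(x_{r'})\bigr)$
does not depend on $i$. It is bounded, by \eqref{eq:envelope} and the
Cauchy--Schwarz inequality, and it vanishes for $|r-r'|>2h/c_{\rm nr}$. For
$s\le t$, the substitution $r'=r+h\tau$ gives
\begin{equation}\label{eq:covariance}
 \Cov(M_n(s),M_n(t))
 =\int_0^s\int_{-r/h}^{(t-r)/h}k_h(r,r+h\tau)\dd\tau\dd r .
\end{equation}
Fix $r\in(0,s)$ and $\tau\in\R$, put $a=R_rV(x_r)$, and condition on
$X_i=y=\phi_r(hw)$ with $|w|\le1$. As $h\to0$, the points $y$ and $x_{r'}$
tend to $x_r$. The residuals in \eqref{eq:xi} at $x_r$ and $x_{r'}$ thus have
conditional means tending to zero and conditional cross-covariance tending to
$\Sigma(x_r)$, uniformly in $w$. Hence
\[
 k_h(r,r')=\int K(w)\,h^dW_h(x_{r'},y)\,
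   \frac{p(y)}{p_h(x_r)p_h(x_{r'})}
   \bigl(R_r\Sigma(x_r)R_r^{-1}+o(1)\bigr)\dd w .
\]
Now $x_{r'}=\phi_r(h\tau a+o(h))$, and the metric in normal coordinates is
Euclidean at the origin, so $\rho(x_{r'},y)/h\to|w-\tau a|$. As $K$ is radial
and the volume density tends to one, $h^dW_h(x_{r'},y)\to K(w-\tau a)$
boundedly. Consequently,
\[
 k_h(r,r+h\tau)\longrightarrow
 \frac{R_r\Sigma(x_r)R_r^{-1}}{p(x_r)}\int K(w)K(w-\tau a)\dd w .
\]
The range of $\tau$ in \eqref{eq:covariance} expands to $\R$, and the
integrand is dominated by $C\mathbf 1\{|\tau|\le2/c_{\rm nr}\}$. Thus
\eqref{eq:covariance} tends to $\int_0^s\Gamma_r\dd r=\Cov(M(s),M(t))$. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

Let $U_n$ solve the linear equation
\begin{equation}\label{eq:linear}
 U_n(t)=\int_0^t\bigl(A_sU_n(s)+b_s\bigr)\dd s+M_n(t).
\end{equation}
By Gronwall's inequality, its solution is a Lipschitz function of the input
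$M_n$ in the supremum norm, with constant $\kappa=e^{T\|A\|_\infty}$. The
input $M$ produces the solution $Z$ of \eqref{eq:sde}, so
Lemma~\ref{lem:noise} gives $U_n\Rightarrow Z$.

Fix $\lambda>1$ and $0<\delta<1$, and take $n$ with $\lambda/a_n<r_0$. Let
$\sigma_n$ be the first time at which $a_n\rho(\wh x_t,x_t)=\lambda$, or $T$
if there is none. By \eqref{eq:exact}, on $[0,\sigma_n]$ the path $z$ solves
\eqref{eq:linear} with the input changed by at most $\int_0^Te_n(t)\dd t$.
Hence
\[
 \sup_{t\le\sigma_n}|z_t-U_n(t)|\le\delta_n:=\kappa\int_0^Te_n(t)\dd t,
\]
and $\E\delta_n\to0$ by Lemma~\ref{lem:linear}. If $\delta_n\le\delta$ and
$\|U_n\|_\infty<\lambda-1$, then $|z_{\sigma_n}|<\lambda$, so the level
$\lambda$ is never reached. In that case $d_\infty(\wh x,x)<r_0$ and $Z_n=z$
on all of $[0,T]$. Therefore
\[
 \limsup_n\PP\bigl\{d_\infty(\wh x,x)\ge r_0
      \text{ or }\|Z_n-U_n\|_\infty>\delta\bigr\}
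 \le\PP\{\|Z\|_\infty\ge\lambda-1\}.
\]
The left side does not involve $\lambda$. Letting $\lambda\to\infty$ gives
\begin{equation}\label{eq:close}
 \PP\{d_\infty(\wh x,x)<r_0\}\to1,\qquad \|Z_n-U_n\|_\infty\to_\PP0,
\end{equation}
and so $Z_n\Rightarrow Z$.

Variation of constants in \eqref{eq:sde} gives \eqref{eq:variation}. Thus
$m_t=\int_0^t\Phi(t,r)b_r\dd r$, and It\^o's isometry gives
$\Cov(Z_s,Z_t)=\int_0^s\Phi(s,r)\Gamma_r\Phi(t,r)^*\dd r$ for $s\le t$. This
equals $C_s\Phi(t,s)^*$ because $\Phi(t,r)=\Phi(t,s)\Phi(s,r)$.
Differentiating $m_t$ and $C_t$ gives the linear equations
\eqref{eq:moments}, whose solutions are unique. \qed

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Every subsequence has a further subsequence on which $nh^{d+3}$ converges.
Along the latter, $a_nd_\infty(\wh x,x)$ converges in law by
Theorem~\ref{thm:curve}. The whole sequence is therefore tight, and
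$a_n\asymp n^{2/(d+3)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
When $\beta=0$, solving \eqref{eq:linear} gives $U_n=(a_n/n)\sum_iJ_i$, so
the expansion is \eqref{eq:close}. Let $M_n'$ be a centered Gaussian process
with the covariance of $M_n$. By the first bound in \eqref{eq:increments},
$\E|M_n'(t)-M_n'(s)|^4\le C(t-s)^2$. These processes thus have continuous
versions and are tight, and convergence of \eqref{eq:covariance} gives
$M_n'\Rightarrow M$. The input $M_n'$ in \eqref{eq:linear} produces
$\mathbb G_h$. Hence $\mathbb G_h$ and $Z_n$ both converge weakly to $Z$,
which proves the second assertion.

The last assertion follows from P\'olya's theorem once $\|Z\|_\infty$ is
shown to have no atoms. If $\Sigma$ is positive definite, so is $C_t$ for
$t>0$. Fix a unit vector $w$ and put $\gamma=\langle w,Z_T\rangle$. This is a
nondegenerate normal variable, so there is no atom at zero. Gaussian
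regression gives $Z=Z'+\gamma v$, where $Z'$ is independent of $\gamma$ and
$v_t=C_t\Phi(T,t)^*w/\E\gamma^2$ is nonzero for $t>0$. For $r>0$, at most two
values of $c$ satisfy $\|Z'+cv\|_\infty=r$. Indeed, given three solutions,
the middle one attains its supremum at some $t>0$, which contradicts strict
convexity of $c\mapsto|Z'_t+cv_t|^2$. Conditioning on $Z'$ gives
$\PP(\|Z\|_\infty=r)=0$.
\end{proof}

\end{document}
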